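\documentclass[12pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{times}
\usepackage{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\co}{co}

\title{The Size of Optimal Ambiguous Experiments under Prior Ambiguity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\cite{cheng2025prior} studies ex-ante persuasion between two Maxmin Expected Utility (MEU) players with a common set of priors, and proves that one statistical experiment is enough for the sender when states and actions are binary. This note asks how many are enough in general. With $n\ge2$ states and $m\ge2$ actions, some optimal ambiguous experiment is generated by at most $m(\min\{m,n\}-1)$ statistical experiments. In the worst case over games, this bound is exact when $n\ge m+6$, and it is asymptotically exact as $m$ grows, uniformly over $n\ge3$. For every $m\ge2$, there is a game in which fewer than $m(m-1)$ experiments bring no gain over one, while $m(m-1)$ serve the sender as well as dictating the action.
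\end{abstract}

\section{Introduction}

\cite{beauchene2019} let the sender of \cite{kamenica2011} commit to a set of statistical experiments, called an ambiguous experiment. Suppose that both players have Maxmin Expected Utility (MEU) preferences and that the receiver chooses a plan ex ante. Under a single prior, \cite{cheng2025exante} shows that any such set can be replaced by one of its members at no loss to the sender. \cite{cheng2025prior} proves the same under a common set of priors when there are two states and two actions, and leaves larger games open.

In this note, I study how far this reduction extends. Let $K(n,m)$ be the number of experiments the sender may need in a game with $n\ge2$ states and $m\ge2$ actions, so that the result of \cite{cheng2025prior} reads $K(2,2)=1$. Theorems \ref{thm:upper}--\ref{thm:few} give
\begin{align*}
K(n,m)&\le m(\min\{m,n\}-1),\\
K(n,m)&\ge m(\min\{m,n-6\}-1) &&\text{if } n\ge9,\\
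K(n,m)&\ge (m-n)(n-1)+1 &&\text{if } n\ge3 \text{ and } m\ge n+6.
\end{align*}
With enough states, then, the sender may need one experiment for each of the $m(m-1)$ obedience constraints. Binary states are exceptional: $K(2,m)\le2$ for every $m$, whereas $2m-5\le K(3,m)\le2m$ for $m\ge9$. Smaller sets can also be poor substitutes. In some games they bring no gain at all (Theorem \ref{thm:nogain}), and quadratically many experiments can be needed for any fixed fraction of the optimal value (Theorem \ref{thm:fraction}). The lower bounds are worst-case constructions. They use state-dependent sender payoffs, priors that need not have full support, and sender-preferred tie-breaking, all of which the model allows.

The closest comparison is \cite{cheng2026}. They find that, with a single prior, an ambiguity-neutral sender facing an MEU receiver can approach the optimum with two experiments. They also obtain gains under prior ambiguity, for an ambiguity-neutral sender. In contract design, \cite{dutting2024} show that $m-1$ payment functions suffice for an optimal ambiguous contract with $m$ actions, and \cite{dutting2025} study the loss from using fewer. I ask the analogous questions for persuasion. Carath\'eodory arguments are standard for bounding the number of \emph{messages} \citep{letreust2019,doval2024}, and \cite{babichenko2021} prove such bounds tight under constraints. Here $m$ messages always suffice, and the bounds concern the set of experiments that generate them.

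\section{The Persuasion Game with Few Experiments}

The game is that of \cite{cheng2025prior}. It consists of a set $\Omega$ of $n\ge2$ states, a set $A$ of $m\ge2$ actions, payoffs $u_s,u_r:A\times\Omega\to\R$, and a nonempty closed convex set of priors $P\subseteq\Delta(\Omega)$. The sender picks a finite message set $M$ and an \emph{ambiguous experiment} $\Sigma$, that is, a nonempty closed convex set of statistical experiments $\sigma:\Omega\to\Delta(M)$. A plan $\tau:M\to\Delta(A)$ gives player $i\in\{s,r\}$ the payoff
\begin{equation*}
U_i(\Sigma,\tau)=\min_{p\in P,\ \sigma\in\Sigma}\ \sum_{\omega,\mu,a}p(\omega)\sigma(\mu|\omega)\tau(a|\mu)u_i(a,\omega).
\end{equation*}
The sender maximizes $U_s(\Sigma,\tau)$ over pairs in which $\tau$ maximizes $U_r(\Sigma,\cdot)$. Let $V$ be the value of this program.

Define the \emph{rank} of $\Sigma$ as one plus its affine dimension, and let $V_k$ be the sender's value when the rank is at most $k$. Thus $V_1$ is the value without ambiguous communication. If the experiment is selected by a draw from an Ellsberg urn with $k$ colors, the rank is at most $k$, whatever is known about the urn's composition. Formally, let
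\begin{equation*}
K(n,m)=\min\{k: V_k=V \text{ in every game with $n$ states and $m$ actions}\}.
\end{equation*}
One could instead count the experiments that generate $\Sigma$ as their convex hull. The upper bound below is proved for this count and the lower bounds on $K$ for the rank, so they hold under both definitions. Adding states of probability zero shows that $K$ is nondecreasing in $n$.

\section{Preliminary Analysis}

This section recalls how obedience is verified and gives a first example of a gain.

\subsection{Certificates of Obedience}

By Lemma 1 of \cite{cheng2025prior}, composing each $\sigma\in\Sigma$ with a best response $\tau$ preserves both payoffs and yields an \emph{obedient} ambiguous experiment: its messages are actions, and following them is a best response. The composition is linear in $\sigma$, so it raises neither the rank nor the number of generators. I therefore take $M=A$ and omit the obedient plan from the notation. The sender's \emph{first best} is $\max_\sigma U_s(\{\sigma\})$, with no obedience requirement.

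Each $V_k$ is attained. Indeed, the ambiguous experiments form a compact space in the Hausdorff metric, payoffs are continuous, and obedience and rank at most $k$ are closed conditions.

For $w\in\R_+^\Omega$, let $(w\times\sigma)(\omega,a)=w(\omega)\sigma(a|\omega)$ and $u_i(w,\sigma)=\sum_{\omega,a}w(\omega)\sigma(a|\omega)u_i(a,\omega)$. Write $\delta_\omega$ for a point mass and $\pi_a=\pi(\cdot,a)$. Let $C$ be the convex cone of all $\pi\in\R_+^{\Omega\times A}$ such that
\begin{equation}\label{eq:obedience}
\langle\pi_a,\,u_r(b,\cdot)-u_r(a,\cdot)\rangle\le0\qquad\text{for all } a\ne b.
\end{equation}
Call the left-hand sides the \emph{regrets} of $\pi$. A pair $(p,\sigma)\in P\times\Sigma$ is \emph{tight} if $u_r(p,\sigma)=U_r(\Sigma)$. A \emph{certificate} for $\Sigma$ is a nonempty finite sum $\pi=\sum_j\alpha_j\,p_j\times\sigma_j\in C$ in which every $\alpha_j$ is positive and every pair is tight.

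\begin{lemma}\label{lem:certificate}
$\Sigma$ is obedient if and only if it has a certificate. If $P=\co P_0$, the priors in the certificate can be taken from $P_0$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:certificate}]
Condition (7) of \cite{cheng2025prior}, a consequence of the minimax theorem, says that $\Sigma$ is obedient exactly when some $\pi\in C$ minimizes the receiver's obedient payoff over the compact set $\co\{p\times\sigma:p\in P,\sigma\in\Sigma\}$. The minimizers are the convex combinations of tight pairs. Expanding each prior over $P_0$ gives tight pairs again.
\end{proof}

\subsection{A Gain with Two Actions}\label{sec:example}

Take three states, with $u_r(a,\cdot)=(1,-1,-1)$ and $u_r(b,\cdot)=(-1,1,2)$. Let $P=\co\{\delta_1,\delta_2,q\}$, where $q$ is uniform. The sender gets $0$ from $b$ in state $3$, and $1$ otherwise. Let $\sigma_1$ and $\sigma_2$ recommend $a$ with probabilities $(\frac12,0,1)$ and $(1,\frac12,1)$. Their convex hull gives the receiver $0$ and has the certificate $\delta_1\times\sigma_1+\delta_2\times\sigma_2$. Hence $V_2=1$.

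Suppose that a single obedient experiment gives the sender $1$. The receiver's expected payoffs in the three states are then $(f_1,f_2,-1)$ with $f_1,f_2\le1$, and the worst case is $v=\min\{f_1,f_2,(f_1+f_2-1)/3\}\le1/3$. A fair coin toss guarantees $0$, so $v\ge0$. If $v>0$, only $q$ is tight, and under $q$ always playing $b$ yields $2/3>v$. If $v=0$, a certificate cannot use $q$, under which the coin toss yields $1/6$. It must use both $\delta_1$ and $\delta_2$ to deter the two constant plans. But then $f_1=f_2=0$ and $v=-1/3$. Both cases are impossible, so $V_1<1$ and $K(n,2)\ge2$ for all $n\ge3$.

\section{An Upper Bound}

\begin{theorem}\label{thm:upper}
Every obedient $\Sigma$ contains at most $m(\min\{m,n\}-1)$ experiments whose convex hull is obedient. If $n=2$, two experiments suffice. The same bounds therefore hold for $K(n,m)$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
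Take a certificate with the smallest number $k$ of terms $\pi^j=p_j\times\sigma_j$. It is also a certificate for $\co\{\sigma_1,\dots,\sigma_k\}$, and passing to a subset cannot lower $U_s$. It remains to bound $k$. If $n=2$, then $P$ has at most two extreme points. Terms with the same prior can be merged by convexity of $\Sigma$, so $k\le2$.

In general, the convex hull of the regret vectors of the $\pi^j$ contains a nonpositive point of $\R^{m(m-1)}$. Move this point in the direction $(-1,\dots,-1)$ as far as the hull permits. The resulting point lies in a supporting hyperplane, so by Carath\'eodory's theorem it is a combination of at most $m(m-1)$ of the vectors. Thus $k\le m(m-1)$.

It is left to show that $k\le m(n-1)$. By minimality, the $\pi^j$ are a basis of their span $W$. Every nonzero $x\in W\cap C$ has strictly positive coordinates in this basis, since otherwise the segment from the certificate to $x$ would contain a shorter certificate. In particular, all nonzero elements of $W\cap C$ have the same support $S\subseteq\Omega\times A$. Let $m'$ be the number of actions appearing in $S$.

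For such an element $\pi$, let $D(\pi)=\{(t_a\pi_a)_{a\in A}:t\in\R^A\}$, a space of dimension $m'$. Then $W\cap D(\pi)=\R\pi$. Indeed, if $(t_a\pi_a)_a\in W$ and $t$ is not constant on those $m'$ actions, subtracting $\pi$ times the least of these $t_a$ gives a nonzero element of $W\cap C$ with smaller support. Consequently,
\begin{equation*}
k+m'-1=\dim(W+D(\pi))\le|S|\le m'n.
\end{equation*}

Suppose that $k>m(n-1)$. Then $m'=m$, $S=\Omega\times A$, and $W+D(\pi)=\R^{\Omega\times A}$ for every such $\pi$. Fix a state $\omega$ and an action $a$ that is best for the receiver in $\omega$. Among the elements of $W\cap C$ of total mass one, choose $\pi$ to maximize the posterior probability of $\omega$ given $a$. This posterior is below one because $\pi$ has full support. Write $\delta_{(\omega,a)}=x+(t_b\pi_b)_b$ with $x\in W$. For small $\varepsilon>0$,
\begin{equation*}
\pi+\varepsilon x=((1-\varepsilon t_b)\pi_b)_b+\varepsilon\delta_{(\omega,a)}
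\end{equation*}
belongs to $W\cap C$ and has a strictly larger posterior, a contradiction.
\end{proof}

\section{A Matching Lower Bound with Many States}

A lower bound must exclude every small ambiguous experiment, including those that lie outside the intended optimal set. The construction below does so by making the optimum force each experiment on a given list.

\begin{theorem}\label{thm:many}
If $3\le d\le m$, then $K(d+6,m)\ge m(d-1)$. Moreover, $K(n,m)=m(m-1)$ whenever $m\ge2$ and $n\ge m+6$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:many}]
The second statement follows from the first, Theorem \ref{thm:upper}, and, for $m=2$, Section \ref{sec:example}. To prove the first, let $A=\{1,\dots,m\}$, and read $a+1$ and $a-1$ cyclically.

\medskip\noindent\emph{Step 1: Base states.} There are $d$ base states. Choose a map $a\mapsto\omega_a$ from $A$ onto them. The receiver's payoff vector $x_a$ on these states is a small perturbation of $d\,\delta_{\omega_a}-\mathbf1$ within the hyperplane of vectors summing to zero. Choose the perturbations so that the $m$ payoffs in each state are distinct. Then $x_a$ is positive at $\omega_a$ and negative elsewhere, and $0$ is interior to $\co\{x_a:a\in A\}$ relative to the hyperplane. Hence, for $\nu\in\R^d$,
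\begin{equation}\label{eq:constant}
\max_a\langle\nu,x_a\rangle\ge0,\quad\text{with equality if and only if $\nu$ is constant.}
\end{equation}

Let $J$ be the set of the $m(d-1)$ pairs $(a,\omega)$ with $\omega$ a base state other than $\omega_a$. For $j=(a,\omega)$, put $b_j=a+1$ if $\omega\ne\omega_{a+1}$, and $b_j=a$ otherwise. In both cases $\omega_{b_j}\ne\omega$. Let $\sigma_j$ recommend $a$ in $\omega$, $b_j$ in $\omega_{b_j}$, and the receiver's best action in the other base states. Define weights
\begin{equation*}
w_j(\omega)=1/|x_a(\omega)|,\qquad w_j(\omega_{b_j})=1/x_{b_j}(\omega_{b_j}),
\end{equation*}
with zero weight on the other base states. The base states contribute zero to $u_r(w_j,\sigma_j)$. Also, among these experiments only $\sigma_j$ recommends $a$ in $\omega$, so they are affinely independent.

Consider $\pi=\sum_j\alpha_jw_j\times\sigma_j$ on the base states. Each $\pi_a$ equals a constant $t_a$ if and only if
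\begin{equation*}
\alpha_{(a,\omega)}=t_a|x_a(\omega)|\ \text{ for all }(a,\omega)\in J,\qquad \sum_{j:\,b_j=a}\alpha_j=t_ax_a(\omega_a)\ \text{ for all }a.
\end{equation*}
Let $Y_a=\sum_{\omega\notin\{\omega_a,\omega_{a+1}\}}|x_a(\omega)|$, which is positive since $d\ge3$. Because $x_a$ sums to zero, the second set of equations reduces, given the first, to $t_aY_a=t_{a-1}Y_{a-1}$. Thus all the $\pi_a$ are constant exactly when $\alpha$ is a multiple of the strictly positive vector $\alpha^*_{(a,\omega)}=|x_a(\omega)|/Y_a$.

\medskip\noindent\emph{Step 2: Control states.} Add four states in which action $a$ pays the receiver $La$, $La$, $-La$ and $-La$. Pick distinct numbers $\theta_j\in(0,1)$. In these states $\sigma_j$ recommends only actions $1$ and $2$, as follows:
\begin{equation*}
\begin{array}{c|cccc}
u_r(a,\cdot)&La&La&-La&-La\\\hline
\sigma_j(2|\cdot)&\theta_j^2&(1-\theta_j)^2&0&1\\
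w_j&1-\theta_j&\theta_j&1-\theta_j(1-\theta_j)&\theta_j(1-\theta_j)
\end{array}
\end{equation*}
The first two states mimic the quadratic scoring rule of \cite{brier1950}. The four states contribute $L(\theta_l-\theta_j)^2$ to $u_r(w_j,\sigma_l)$. They contribute nothing to the regrets of $w_j\times\sigma_j$, since each action has the same mass on the first two states as on the last two. Fix $L>0$ so large that
\begin{equation}\label{eq:cross}
u_r(w_j,\sigma_j)=0<u_r(w_j,\sigma_l)\qquad\text{for all } l\ne j.
\end{equation}

\medskip\noindent\emph{Step 3: The sender's payoff.} Let $\Omega'$ be the set of the $d+4$ states defined so far. On $\Omega'$, put $u_s=\phi(u_r)$ with $\phi(z)=B+z-\eta z^2$. Here $\eta>0$ is small enough for $\phi'$ to be positive on an interval containing all the payoffs, and $B$ is large enough that $u_s\ge2$. Let $f_\sigma,g_\sigma\in\R^{\Omega'}$ be the receiver's and sender's expected payoffs from $\sigma$, state by state. Abbreviate $f_j=f_{\sigma_j}$ and $g_j=g_{\sigma_j}$, and let $G=\co\{g_j:j\in J\}+\R_+^{\Omega'}$. I claim that, for small $\eta$ and every $j$,
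\begin{equation}\label{eq:pin}
g_\sigma\in G\ \Longrightarrow\ u_r(w_j,\sigma)\ge0,\text{ with equality only if $\sigma=\sigma_j$ on $\Omega'$.}
\end{equation}

In each state, the points $(u_s(a,\omega),u_r(a,\omega))$ are distinct and lie on the graph of the strictly convex function $\phi^{-1}$. The support of $\sigma_j(\cdot|\omega)$ consists of one point or two adjacent points. Let $\gamma_j(\omega)>0$ be the slope of the corresponding tangent or chord. Then
\begin{equation*}
f_\sigma(\omega)-f_j(\omega)\ge\gamma_j(\omega)\,[g_\sigma(\omega)-g_j(\omega)],
\end{equation*}
with equality only if $\sigma(\cdot|\omega)$ is concentrated on that support. As $\eta\to0$, the slopes tend to one, so
\begin{equation*}
E_{jl}:=\sum_\omega w_j(\omega)\gamma_j(\omega)[g_l(\omega)-g_j(\omega)]\longrightarrow u_r(w_j,\sigma_l).
\end{equation*}
By \eqref{eq:cross}, $\eta$ can be fixed so that $E_{jl}>0$ for all $l\ne j$.

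If $g_\sigma\ge\sum_l\lambda_lg_l$ with $\lambda\in\Delta(J)$, it follows that $u_r(w_j,\sigma)\ge\sum_l\lambda_lE_{jl}\ge0$. Equality forces $\lambda_j=1$, so $g_\sigma\ge g_j$. Where $w_j(\omega)>0$, it also forces the support condition and $g_\sigma(\omega)=g_j(\omega)$, which together determine $\sigma(\cdot|\omega)$. Where $w_j(\omega)=0$, the experiment $\sigma_j$ recommends the unique maximizer of $u_s(\cdot,\omega)$, so $\sigma$ does too. This proves \eqref{eq:pin}.

\medskip\noindent\emph{Step 4: The priors.} Add two last states, $*$ and $\circ$, in which every $\sigma_j$ recommends action $1$. In state $*$, the pair $(u_s,u_r)$ is $(1,0)$ for action $1$ and $(0,1)$ for the others. In state $\circ$, it is $(0,H)$ for every action, where $H$ exceeds all values of $|u_r|$ on $\Omega'$. Let $P$ be the convex hull of $\delta_*$, the normalizations $p_j$ of the $w_j$, and the polytope
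\begin{equation*}
Q=\{q\in\Delta(\Omega'\cup\{\circ\}):\ q(\circ)\ge\tfrac12,\ u_s(q,\sigma_j)\ge1\text{ for all }j\}.
\end{equation*}
Under any prior in $Q$, every experiment gives the receiver a positive payoff. Thus $\co\{\sigma_j:j\in J\}$ gives the receiver $0$ and the sender $1$, and $\sum_j\alpha_j^*w_j\times\sigma_j$ is a certificate for it. Since $\delta_*\in P$, it follows that $V=1$.

Now let $\Sigma$ be obedient with $U_s(\Sigma)=1$, and take $\sigma\in\Sigma$. It must recommend action $1$ in state $*$. It must also satisfy $g_\sigma\in G$. Otherwise, separation gives $\nu\in\Delta(\Omega')$ with $\langle\nu,g_\sigma\rangle<c:=\min_j\langle\nu,g_j\rangle$. As $c\ge2$, the prior $\nu/c+(1-1/c)\delta_\circ$ lies in $Q$, and under it $\sigma$ gives the sender less than $1$.

By \eqref{eq:pin}, therefore, $U_r(\Sigma)=0$, and $\Sigma$ has a certificate whose terms are multiples of $\delta_{(*,1)}$ or of some $w_j\times\sigma_j$. The regrets of $\delta_{(*,1)}$ are nonnegative and not all zero. Deleting these terms leaves a nonempty certificate $\pi=\sum_j\alpha_jw_j\times\sigma_j$. Its regrets come from the base states alone. On those states, $\langle\pi_a,x_a\rangle=\max_b\langle\pi_a,x_b\rangle$ for each $a$, and $\sum_a\langle\pi_a,x_a\rangle=0$. By \eqref{eq:constant}, each $\pi_a$ is constant there, so Step 1 gives $\alpha_j>0$ for all $j$. Hence every $\sigma_j$ agrees on $\Omega'$ with a member of $\Sigma$, and $\Sigma$ has rank at least $m(d-1)$.
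\end{proof}

\section{A Lower Bound with Few States}

The preceding proof spends six states on forcing the list of experiments. The next construction spends none. The receiver is indifferent among the recommended actions, and Lagrange multipliers identify the list.

\begin{theorem}\label{thm:few}
If $n\ge3$ and $m\ge n+6$, then $K(n,m)\ge(m-n)(n-1)+1$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:few}]
Let $\Omega=\{0,\dots,n-1\}$ and $N=m-n+1\ge7$. The \emph{ordinary} actions $1,\dots,N$ always pay the receiver $0$. For each state $i\ge1$, there is also a \emph{threat} that pays the receiver $1$ in state $0$, $-1$ in state $i$, and $0$ elsewhere. For an ordinary action $a$, condition \eqref{eq:obedience} says that $\pi(i,a)\ge\pi(0,a)$ for all $i\ge1$.

\medskip\noindent\emph{Step 1: Parameters.} Let $\varepsilon>0$ be small; all limits are taken as $\varepsilon\to0$. Put $\kappa_1=11/8$ and $\kappa_2=3/2$. For $3\le a\le N$, put $\rho_a=2-(N-a)\varepsilon$ and $\kappa_a=\rho_a-\varepsilon/2$. Starting from $D_N=0$ and $D_{N-1}=1$, define $D_{N-2},\dots,D_2$ by
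\begin{equation}\label{eq:D}
D_{a-1}+D_{a+1}=\rho_aD_a.
\end{equation}
Then $D_a\to N-a$ for $a\ge2$. Set $D_1=5D_2/7$ and $D_0=0$, and let \eqref{eq:D} define $\rho_1$ and $\rho_2$. This gives $\rho_1=7/5$ and $\rho_2\to\frac57+\frac{N-3}{N-2}\in(\frac32,2)$. For small $\varepsilon$, the numbers $D_1,\dots,D_{N-1}$ are positive and
\begin{equation}\label{eq:interlace}
1<\kappa_1<\rho_1<\kappa_2<\dots<\rho_{N-1}<\kappa_N<2.
\end{equation}
Define
\begin{equation*}
\xi_0=\varepsilon^{-2},\quad \xi_{a+1}=\xi_a+D_a,\quad \Lambda_a=\xi_{a-1}+\xi_{a+1},\quad z_1=0,\quad z_{a+1}=z_a+\sqrt{\rho_a}\,D_a.
\end{equation*}
Thus $\xi_0=\xi_1$, $\xi_{N+1}=\xi_N$, and $\Lambda_{a+1}-\Lambda_a=\rho_aD_a$ for $1\le a<N$. For $2\le c\le N$, let
\begin{equation*}
e_c=(\Lambda_c-\kappa_c\xi_c)/\xi_1=2-\kappa_c+O(\varepsilon^2)\in(0,1).
\end{equation*}
Then $e_2\to1/2$ and $e_c\to0$ for $c\ge3$. Finally, the system
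\begin{equation}\label{eq:t}
t_{N+1}=t_N,\qquad t_{c-1}+t_{c+1}=\kappa_ct_c\quad(2\le c\le N)
\end{equation}
has a unique solution up to scale. With $t_N=1$, it satisfies $t_c\to1$ for $c\ge2$ and $t_1\to1/2$, so it is positive.

Divide the states $i\ge1$ into two groups, $\{1\}$ and $\{2,\dots,n-1\}$. Let $\beta_i$ be the reciprocal of the size of the group of $i$. On the ordinary actions, define the involutions $\psi_1=(1\,2)(3\,4)\cdots$ and $\psi_i=(2\,3)(4\,5)\cdots$ for $i\ge2$, leaving unmatched actions fixed. Then
\begin{equation}\label{eq:average}
\sum_i\beta_i\xi_{\psi_i(a)}=\Lambda_a\quad(1\le a\le N),\qquad \sum_i\beta_it_{\psi_i(c)}=t_{c-1}+t_{c+1}\quad(2\le c\le N).
\end{equation}

\medskip\noindent\emph{Step 2: The list.} For $i\ge1$ and $2\le c\le N$, let $\sigma_{ic}$ recommend $c$ in state $0$, $\psi_i(c)$ in state $i$, and $\psi_l(1)$ in every other state $l$. Let $w_{ic}$ put weight $1$ on state $0$, $\kappa_c/\beta_i$ on state $i$, $e_c$ on each state of the group not containing $i$, and $0$ elsewhere.

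One more experiment $\sigma_0$ recommends $1$ in state $0$ and $\psi_l(1)$ in every state $l\ge1$. Its weights are $w_0(0)=1$ and
\begin{align*}
w_0(1)&=\frac1{t_1}\Big(t_2-\sum_{c=2}^N\frac{t_{\psi_2(c)}e_c}{\kappa_c}\Big)\longrightarrow\frac43,\\
w_0(l)&=\frac1{t_1}\Big(t_1-\sum_{c=2}^N\frac{t_{\psi_1(c)}e_c}{\kappa_c}\Big)\longrightarrow\frac23\qquad(l\ge2).
\end{align*}
Fix $\varepsilon$ small enough that also $0<w_0(l)<\kappa_1$ for all $l\ge1$.

Among these $(N-1)(n-1)+1$ experiments, only $\sigma_{ic}$ recommends $\psi_i(c)$ in state $i$. They are therefore affinely independent. Moreover,
\begin{equation*}
\pi^*=t_1\,w_0\times\sigma_0+\sum_{i,c}\frac{\beta_it_{\psi_i(c)}}{\kappa_c}\,w_{ic}\times\sigma_{ic}
\end{equation*}
satisfies $\pi^*(\omega,a)=t_a$ for every state $\omega$ and ordinary action $a$. For $c\ge2$, this is immediate at $(i,\psi_i(c))$ and follows from \eqref{eq:t} and \eqref{eq:average} at $(0,c)$. At the remaining entries it holds by the choice of $w_0$. Hence $\pi^*\in C$.

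\medskip\noindent\emph{Step 3: Multipliers.} For ordinary $a$ and $i\ge1$, put
\begin{equation*}
h(0,a)=-\Lambda_a,\quad h(i,a)=\beta_i\xi_{\psi_i(a)},\qquad y(0,a)=z_a,\quad y(i,a)=-z_{\psi_i(a)}.
\end{equation*}
For threats, put $h=0$ and $y=-B$, with $B>0$ large. Write $y(\sigma)=\sum_{\omega,a}\sigma(a|\omega)y(\omega,a)$. By \eqref{eq:average}, every $\pi\in C$ satisfies
\begin{equation}\label{eq:dual}
\langle\pi,h\rangle=\sum_{a=1}^N\sum_{i\ge1}\beta_i\xi_{\psi_i(a)}[\pi(i,a)-\pi(0,a)]\ge0.
\end{equation}
Every listed experiment has $y(\sigma)=0$. Also, $\langle w_{ic}\times\sigma_{ic},h\rangle=-\Lambda_c+\kappa_c\xi_c+e_c\xi_1=0$. Since $\langle\pi^*,h\rangle=0$, it follows that $\langle w_0\times\sigma_0,h\rangle=0$ as well.

Take $w=w_{ic}$, or take $w=w_0$ and $c=1$. I claim that the corresponding listed experiment is the unique maximizer of
\begin{equation*}
\sigma\mapsto\langle w\times\sigma,h\rangle+\sqrt{\kappa_c}\,y(\sigma).
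\end{equation*}
The problem separates across states, and threats are strictly suboptimal for large $B$. In state $0$, moving from $a$ to $a+1$ changes the objective by $(\sqrt{\kappa_c\rho_a}-\rho_a)D_a$. By \eqref{eq:interlace}, this is positive for $a<c$ and negative for $a\ge c$. In state $l\ge1$, moving from $\psi_l(a)$ to $\psi_l(a+1)$ changes it by $(\beta_lw(l)-\sqrt{\kappa_c\rho_a})D_a$. If $w=w_{ic}$ and $l=i$, the signs are as in state $0$. In all other cases $\beta_lw(l)<\kappa_1$, so every change is negative. This proves the claim. Consequently, for each listed $w$,
\begin{equation}\label{eq:unique}
y(\sigma)\ge0\ \Longrightarrow\ \langle w\times\sigma,h\rangle\le0,\text{ with equality only for its listed experiment.}
\end{equation}

\medskip\noindent\emph{Step 4: The game.} If $y(\sigma)\ge0$, then $\sigma$ recommends an ordinary action in state $0$ with positive probability, so $\langle\delta_0\times\sigma,h\rangle<0$. By compactness, a full-support prior $q$ close enough to $\delta_0$ satisfies $\langle q\times\sigma,h\rangle<0$ for all such $\sigma$. Choose it so that $q(0)$ also exceeds the probability of state $0$ under each normalized listed weight. Let $P$ be the convex hull of these normalized weights and $q$, and set
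\begin{equation*}
u_s(a,\omega)=y(\omega,a)/q(\omega)+L\,[q(0)-\mathbf1\{\omega=0\}].
\end{equation*}
For large $L$, the prior $q$ is the sender's worst case for every experiment. Thus $U_s(\Sigma)=\min_{\sigma\in\Sigma}y(\sigma)$. The convex hull of the list gives the receiver $0$ under every prior and has the certificate $\pi^*$. Hence $V\ge0$.

Let $\Sigma$ be obedient with $U_s(\Sigma)\ge0$, and take a certificate $\pi$ whose priors are generators of $P$. By \eqref{eq:dual}, \eqref{eq:unique} and the choice of $q$, it consists only of listed pairs, and $\langle\pi,h\rangle=0$. So $\pi_a$ equals a constant $t'_a$ for each ordinary $a$. The entry $(i,\psi_i(c))$ shows that the coefficient of $w_{ic}\times\sigma_{ic}$ is $\beta_it'_{\psi_i(c)}/\kappa_c$, and the entry $(0,1)$ shows that the coefficient of $w_0\times\sigma_0$ is $t'_1$. The entries $(0,c)$ then show that $t'$, extended by $t'_{N+1}=t'_N$, solves \eqref{eq:t}. As $\pi\ne0$, it is a positive multiple of $t$. All coefficients are therefore positive, and $\Sigma$ contains the entire list.
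\end{proof}

\begin{corollary}\label{cor:uniform}
As $m\to\infty$, uniformly over $n\ge3$,
\begin{equation*}
K(n,m)=\big(1-O(m^{-1/2})\big)\,m(\min\{m,n\}-1).
\end{equation*}
\end{corollary}

\begin{proof}[Proof of Corollary \ref{cor:uniform}]
Let $m\ge81$. If $n\le\sqrt m$, the ratio of the bound in Theorem \ref{thm:few} to that in Theorem \ref{thm:upper} is at least $1-m^{-1/2}$. If $n>\sqrt m$, Theorem \ref{thm:many} with $d=\min\{m,n-6\}$ gives a ratio of at least $1-6/(\sqrt m-1)$.
\end{proof}

\section{The Loss from Using Fewer Experiments}

So far, a large rank has been shown necessary for the exact optimum. With two more states, it becomes necessary for any gain.

\begin{theorem}\label{thm:nogain}
If $k=K(n,m)\ge2$, there is a game with $n+2$ states and $m$ actions in which $V_1=\dots=V_{k-1}<V_k$ and $V_k$ is the sender's first best. In particular, for every $m\ge2$, this holds with $k=m(m-1)$ and $m+8$ states.
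\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:nogain}]
Take a game with $n$ states, $A=\{1,\dots,m\}$ and $V_{k-1}<V_k=V$. Normalize it so that $V=1$ and $|u_r|<1$. Let $\Sigma^*$ attain $V_k$, and choose $\eta>0$ with $V_{k-1}\le1-2\eta$. Add two states, in which action $1$ pays the receiver $(1,-3)$ and every other action pays $(-3,1)$. In these states let $u_s=1-\eta(1-u_r)$. Let $\bar p$ be uniform on them, and replace $P$ by $\co(P\cup\{\bar p\})$. Primes denote values in the new game.

Under $\bar p$ the sender gets at most $1$. Extending $\Sigma^*$ by fixed receiver-optimal recommendations in the new states preserves its rank and its certificate, and gives the sender $1$. So $V'_k=1$ is the first best.

Every constant plan pays the receiver $-1$ under $\bar p$, and actions $2,\dots,m$ are equivalent there. Hence a single experiment is obedient if it uses only actions $1$ and $2$ in the new states and $\bar p$ is tight for it at a payoff of at least $-1$. Any $\sigma\in\Sigma^*$ can be extended in this way, since its worst-case receiver payoff lies in $(-1,1)$. This shows that $V'_1\ge1-2\eta$.

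Let $\Sigma$ attain $V'_{k-1}$, and put $v=U_r(\Sigma)$. Constant plans give $v\ge-1$, and the old priors give $v<1$. If no pair $(\bar p,\sigma)$ is tight, Lemma \ref{lem:certificate} shows that the restriction of $\Sigma$ is obedient in the old game. Then $U_s(\Sigma)\le1-2\eta\le V'_1$. If some $(\bar p,\sigma)$ is tight, then $U_s(\Sigma)\le1-\eta(1-v)<1$. Merging recommendations $2,\dots,m$ into $2$ in the new states makes $\sigma$ obedient without changing payoffs, so again $U_s(\Sigma)\le V'_1$. In both cases $V'_{k-1}=V'_1<1$.
\end{proof}

The gap in Theorem \ref{thm:nogain} may be small relative to the range of $u_s$. The last result obtains almost the whole range at about a quarter of the threshold. It concerns the number of generators, and makes no claim about the rank.

\begin{theorem}\label{thm:fraction}
For every $m\ge4$ and $\varepsilon\in(0,1)$, there is a game with $m$ actions, $O(m^2)$ states and sender payoffs in $\{0,1\}$ such that $V=1$, while every obedient convex hull of fewer than $\lfloor(m-1)^2/4\rfloor$ experiments gives the sender less than $\varepsilon$.
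\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:fraction}]
Partition $A$ into a safe action $0$, a set $G$ of $\lfloor(m-1)/2\rfloor$ good actions, and a set $T$ of $\lceil(m-1)/2\rceil\ge2$ threats. Let $B=2|T|$, and let $\eta>0$ be small. The states are as follows.
\begin{itemize}
\item There is a test state for each $(a,b)\in G\times T$. The receiver gets $-1$ from actions $0$ and $a$, zero from threats other than $b$, and $-1-B$ otherwise. The sender always gets $1$.
\item There is a state $z_a$ for each $a\in G$. The receiver gets $2$ from threats and $1$ otherwise. The sender gets $1$ exactly when $a$ is played.
\item There are two states $z$ and $z'$. The receiver gets $(2,\eta)$ from action $0$ and $(1,0)$ otherwise. The sender gets $1$ exactly when $0$ is not played.
\end{itemize}
The set $P$ is generated by three kinds of priors: the \emph{main} priors $p_j=\frac12\delta_j+\frac1{2|G|}\sum_a\delta_{z_a}$, one for each test state $j$; the priors proportional to $\delta_j+\delta_l+(1+\varepsilon/4)\delta_z$, for test states $j\ne l$; and the point masses on all non-test states.

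For $j=(a,b)$, let $\sigma_j$ recommend $a$ in state $j$, a threat paying zero in each other test state, $a'$ in each $z_{a'}$, and a good action in $z$ and $z'$. It gives the sender $1$. It gives the receiver a nonnegative payoff under every prior, and zero under $p_j$. The sum $\sum_j2p_j\times\sigma_j$ recommends only good actions. Each good action $a$ has mass $1$ in every state $(a,b)$ and mass $|T|$ in $z_a$. Its regret is $2|T|-1-B<0$ against a threat, zero against action $0$, and negative against another good action. Hence $V=1$.

Let $\Sigma$ be an obedient convex hull of finitely many experiments with $U_s(\Sigma)\ge\varepsilon$, and put $v=U_r(\Sigma)$. The safe action pays $0$ under main priors, $\eta$ under $\delta_{z'}$, and at least $\varepsilon/8$ under the other generators of $P$. Thus $v\ge0$, while $\delta_{z'}$ gives $v\le\eta(1-\varepsilon)$. Take a certificate of mass one, and let $\alpha,\alpha',\alpha''$ be its weights on these three classes of priors. Switching to the safe action is unprofitable, so
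\begin{equation*}
\eta\alpha'+\varepsilon\alpha''/8\le\eta(1-\varepsilon).
\end{equation*}
It follows that $\alpha''\le8\eta/\varepsilon$ and $\alpha\ge\varepsilon-8\eta/\varepsilon$.

Switching from a good action $a$ to a threat $b$ gains $1$ in state $z_a$. It loses only in state $(a,b)$, where the loss is $B$. If the certificate omitted $p_{(a,b)}$, this regret would be at least $\alpha\varepsilon/(2|G|)-B\alpha''$, which is positive for small $\eta$. So each main prior appears, and by linearity it is tight with some generator of $\Sigma$.

No $\sigma\in\Sigma$ is tight with two main priors $p_j$ and $p_l$. If it were, the receiver's expected payoff would be at most $2\eta-1$ in each of the states $j$ and $l$, and at most $2-\varepsilon$ in $z$. Under the weights $\delta_j+\delta_l+(1+\varepsilon/4)\delta_z$, it would be at most $4\eta-\varepsilon/2$. For small $\eta$ this contradicts $v\ge0$. Hence $\Sigma$ has at least $|G||T|=\lfloor(m-1)^2/4\rfloor$ generators.
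\end{proof}

\end{document}
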